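# RANK ESTIMATION IN THE ACCELERATED FAILURE TIME MODEL WITH MISSING DATA AND ARBITRARILY SMALL SELECTION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Nan, Kalbfleisch and Yu proved asymptotic normality of the doubly weighted Gehan estimator when selection probabilities are bounded away from zero. We replace that assumption by a necessary and sufficient condition. In every Bernoulli case-cohort design, the estimator is root-$n$ consistent and asymptotically normal exactly when its influence function has finite variance. Its linear representation survives when the variance is infinite, and yields stable limit laws. The criterion extends to designs in which failures are also subsampled. Under a weighted moment condition it extends to the untruncated logrank estimator and to data-dependent weight functions. Estimated weights are covered. We also give an analytical explanation of the advantage of Gehan weights over logrank weights in small subcohorts.

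**1. Introduction.** A linear model for a transformed failure time has coefficients that can be read directly on the time scale. Write $T$ and $C$ for the transformed failure and censoring times, and put $Y=T\wedge C$ and $\Delta=1(T\le C)$. We assume

$$T=\theta_0'Z+e,\tag{1.1}$$

where $\theta_0\in\mathbb R^d$ and the error $e$ is independent of $(Z,C)$, with unknown distribution function $F$.

Rank estimators of $\theta_0$ for a fully observed cohort were studied in [18, 21, 24], and the monotonicity of the Gehan version was exploited in [3, 7]. Case-cohort data with predictable weights were treated in [15]. Nan, Kalbfleisch and Yu [13] allowed outcome-dependent weights. Their main result, Theorem 3.3 of [13], gives asymptotic linearity and normality for the Gehan weight function. It assumes selection probabilities bounded away from zero, bounded covariates, a bounded censoring density, a lower bound on the at-risk probability and smooth nuisance functions.

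Other work on (1.1) covers stratified and clustered sampling [2, 10], general weight functions [1], likelihood methods [8] and augmentation [20]. The general theories of weighted estimation in [4, 5, 14, 19] also keep selection probabilities away from zero. Smaller probabilities have been studied for weighted empirical processes [17], and for weighted means, where slow rates [9] and stable limits [12] occur. We know of no corresponding characterization for rank estimators, in which the weights also enter the estimated risk sets.

The question matters for design. Neyman allocation samples subjects in proportion to their influence, and the influence of a subject censored very early is close to zero.

In this article we obtain the representation of [13] for the Gehan estimator with none of the five assumptions just listed. In case-cohort studies, the weights of censored subjects need no moment beyond the first. We show that finite variance of the influence function is necessary for root-$n$ consistency under every i.i.d. weighting scheme, and we prove a parallel theorem for general weight functions.

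Section 2 defines the estimating function and Section 3 states the results. Section 4 addresses the efficiency question left unexplained in Section 4.1 of [13] and gives an example. Section 5 contains remarks, and the proofs are in Section 6.

**2. The doubly weighted estimating function.** Let $X=(Y,\Delta,Z)$. Each subject carries nonnegative weights $\Omega$ and $W$ with

$$E(\Omega\mid X)=E(W\mid X)=1.$$

The triples $(X_i,\Omega_i,W_i)$, together with any auxiliary variables, are i.i.d. Let $R$ indicate selection and let $\pi$ be its conditional probability. Case-cohort analyses take $\Omega=1$, and either $W=R/\pi$ or $W=\Delta+(1-\Delta)R/\pi$. General two-phase analyses take $\Omega=W=R/\pi$.

We assume that $\Pr(\Delta=1)>0$ and that $F$ has a density $f$. Put $S=1-F$, $\lambda=f/S$ and $\Lambda=-\log S$, with $0/0=0$ throughout. As in [23], $\mathbb P_n$ is the empirical measure and $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$. We index functions by $b=\theta-\theta_0$ and write

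$$U=C-\theta_0'Z,\qquad \varepsilon=e\wedge U,\qquad \varepsilon_b=Y-\theta'Z=\varepsilon-b'Z.$$

Define

$$D_n(t,b)=\mathbb P_nW1(\varepsilon_b\ge t),\qquad D_n^{(1)}(t,b)=\mathbb P_nWZ1(\varepsilon_b\ge t),$$

with expectations $y(t,b)$ and $y^{(1)}(t,b)$. Let $\hat\eta=D_n^{(1)}/D_n$ and $\eta=y^{(1)}/y$. The argument $b$ is omitted when it is zero. For a weight function $\hat\rho$, the estimating function of [13] is

$$\Psi_n(b)=\mathbb P_n\big[\Omega\Delta\,\hat\rho(\varepsilon_b,b)\{Z-\hat\eta(\varepsilon_b,b)\}\big].\tag{2.1}$$

We call $\hat\theta_n$ an *approximate root* if $\Psi_n(\hat\theta_n-\theta_0)=o_p(n^{-1/2})$.

The logrank weight is $\hat\rho=1$. The Gehan weight is $\hat\rho=D_n$; in [13] it is divided by $\mathbb P_nW$, which does not change the estimator. With the Gehan weight, $\Psi_n$ is a subgradient of the convex function

$$\Phi_n(b)=n^{-2}\sum_{i,j}\Omega_i\Delta_iW_j(\varepsilon_{b,j}-\varepsilon_{b,i})^+.$$

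A *Gehan estimator* is any $\hat\theta_n$ such that $\Phi_n$ has a subgradient of size $o_p(n^{-1/2})$ at $\hat\theta_n-\theta_0$. This includes minimizers and approximate roots.

Let $\rho_0$ be the limit of $\hat\rho(\cdot,0)$, so that $\rho_0=y$ for the Gehan weight. Set

$$\varphi=\Delta\rho_0(\varepsilon)\{Z-\eta(\varepsilon)\},\qquad q=\int_{-\infty}^{\varepsilon}\rho_0(t)\{Z-\eta(t)\}\,d\Lambda(t),\qquad \psi=\Omega\varphi-Wq.$$

Under the conditions below, all three are integrable with mean zero. Finally, let $N_b(dt)=\Pr(\Delta=1,\varepsilon_b\in dt)$, so that $dN_0=y\,d\Lambda$.

**3. Asymptotic properties.** A statement holds *locally uniformly* if it is uniform over $|b|\le\delta_n$ for every sequence $\delta_n\to0$. We write $x^{\otimes2}=xx'$, and a dot denotes a derivative.

3.1. *True weights.* We begin with the Gehan weight.

CONDITION (G). $E|Z|^2<\infty$, $f$ is bounded, and almost surely $F$ is differentiable at $\varepsilon$ with derivative $f(\varepsilon)$.

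The last requirement holds for every censoring law if $f$ is continuous. We use one of two conditions on the weights. Each defines a rate $a_n$.

CONDITION (W1). $E\{\Omega^2\Delta(1+|Z|^2)\}<\infty$. Here $a_n=n^{-1/2}$.

CONDITION (W2). The conditional density of $\varepsilon$ given $Z$ exists and is bounded. For some $p\in(1,4/3]$, the variable $V=(\Omega+W)(1+|Z|)$ satisfies $t^p\Pr(V>t)\to0$ as $t\to\infty$. Here $a_n=n^{2/p-2}$.

Condition (W1) places no restriction on $W$. Given (G), it holds in every case-cohort design. With subscripts denoting independent subjects, define

$$A=E\Big[(Z_1-Z_2)^{\otimes2}f(\varepsilon_2)\big\{1(\varepsilon_2<U_1)+\tfrac12 1(\varepsilon_2=U_1)\big\}\Big].\tag{3.1}$$

THEOREM 3.1. *Use the Gehan weight and assume* (G).

(i) *Under* (W1) *or* (W2)*, locally uniformly,*

$$\Psi_n(b)=\mathbb P_n\psi+Ab+o_p(a_n+|b|).\tag{3.2}$$

(ii) *If in addition $A$ is nonsingular, then $\Phi_n$ has a minimizer with probability tending to one, and every Gehan estimator satisfies*

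$$\hat\theta_n-\theta_0=-A^{-1}\mathbb P_n\psi+o_p(a_n+|\mathbb P_n\psi|).\tag{3.3}$$

(iii) *If $E|\psi|^2=\infty$, then $n^{1/2}|\hat\theta_n-\theta_0|\to\infty$ in probability for every Gehan estimator. This part needs neither* (W1) *nor* (W2).

By (3.3), if $c_na_n=O(1)$ and $c_n\mathbb P_n\psi$ converges in law to $\mathcal S$, then $c_n(\hat\theta_n-\theta_0)$ converges in law to $-A^{-1}\mathcal S$. This covers stable limits. For normal limits we obtain an exact criterion.

COROLLARY 3.2. *Assume* (G)*, that $A$ is nonsingular, and one of the following:*

(a) *Condition* (W1)*;*

(b) *Condition* (W2) *with $p=4/3$;*

(c) *$\Omega=W$, $Z$ is bounded, $\varepsilon$ has a bounded conditional density given $Z$, and $\Pr(|\varphi-q|\le x)=O(x)$ as $x\downarrow0$.*

*Then a Gehan estimator is root-$n$ consistent if and only if $E|\psi|^2<\infty$. In that case*

$$n^{1/2}(\hat\theta_n-\theta_0)\to_d N\big(0,\;A^{-1}E(\psi^{\otimes2})A^{-1}\big).\tag{3.4}$$

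REMARK. The assumptions of Theorem 3.3 of [13] imply (G), (W1) and boundedness of $\psi$, so that theorem is a special case.

Condition (c) does not restrict the selection probabilities at all. Its last requirement holds, for example, when $Z$ is binary and independent of $U$, $U$ is bounded below and $F>0$. Indeed, in that case $\varphi-q=(Z-EZ)\{\Delta y(\varepsilon)-K(\varepsilon)\}$ with $K(t)=N_0(-\infty,t]$. The variable $K(\varepsilon)$ is bounded away from zero when $\Delta=0$, and $N_0\{|y-K|\le x\}\le2x$ because $y$ is nonincreasing.

We turn to general weight functions. Let $\|g\|_{\rm v}$ be the supremum norm of $g$ plus its total variation.

CONDITION (L). $Z$ is bounded, $f$ is absolutely continuous with $I_f=\int\dot f^2/f<\infty$, and

$$E(\Omega^2\Delta)+E\{W^2F(\varepsilon)^2\}<\infty.$$

CONDITION (R). The function $\rho_0$ is nonrandom with $\|\rho_0\|_{\rm v}<\infty$. Locally uniformly, $\|\hat\rho(\cdot,b)\|_{\rm v}=O_p(1)$ and $\int|\hat\rho(\cdot,b)-\rho_0|\,dN_0=o_p(1)$. Moreover, one of the following holds:

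(R1) $E\{W^2\Lambda(\varepsilon)^2\}<\infty$;

(R2) for some $\gamma>0$, $|\hat\rho(t,b)-\rho_0(t)|\le O_p(1)\{D_n(t,b)+S(t)\}^\gamma$, uniformly in $t$ and locally uniformly in $b$.

No rate of convergence is required of $\hat\rho$. Condition (R) holds, through (R2), for the logrank weight and for $\hat\rho=D_n^\gamma$, with or without truncation at a fixed time.

THEOREM 3.3. *Assume* (L) *and* (R)*. Put $a_n=n^{-1/2}$ and*

$$A=\int\rho_0(t)\dot\lambda(t)\Sigma(t)\,dt,\qquad \Sigma(t)=E[\{Z-\eta(t)\}^{\otimes2}1(\varepsilon\ge t)].$$

(i) *The expansion* (3.2) *holds locally uniformly.*

(ii) *If $A$ is nonsingular, every consistent approximate root satisfies* (3.3).

(iii) *If $E|\psi|^2=\infty$, then $n^{1/2}|\hat\theta_n-\theta_0|\to\infty$ in probability for every approximate root.*

For nonsingular $A$, it follows that a root-$n$ consistent approximate root exists if and only if $E|\psi|^2<\infty$, and then (3.4) holds. By (3.2), such a root is produced by one Newton step from any root-$n$ consistent starting value, with $A$ estimated by difference quotients of step $n^{-1/2}$.

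Given $E(\Omega^2\Delta)<\infty$, the condition on $W$ in (L) follows from $E|\psi|^2<\infty$ whenever $|q|/F(\varepsilon)$ is bounded away from zero. For the logrank weight, this is so if one covariate is binary and its prevalence in the risk sets stays away from 0 and 1.

3.2. *Estimated weights.* Now replace $\Omega_i$ and $W_i$ in $D_n$, $D_n^{(1)}$, $\Psi_n$ and $\Phi_n$ by nonnegative weights that may depend on the whole sample. Suppose that

$$|\hat\Omega_i-\Omega_i|\le\zeta_n(1+\Omega_i),\qquad |\hat W_i-W_i|\le\zeta_n(1+W_i),\qquad \zeta_n=O_p(n^{-1/2}).\tag{3.5}$$

THEOREM 3.4. (i) *Under* (3.5)*, Theorems 3.1 and 3.3 hold with $\mathbb P_n\psi$ replaced by $\bar\psi_n=\mathbb P_n(\hat\Omega\varphi-\hat Wq)$.*

(ii) *Let $\hat W=W(\hat\alpha_n)$, where $\hat\alpha_n-\alpha_0=\mathbb P_n\chi+o_p(n^{-1/2})$, $E\chi=0$ and $E|\chi|^2<\infty$. Suppose that $|\dot W|/(1+W)$ is bounded and that*

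$$|W(\alpha)-W-\dot W'(\alpha-\alpha_0)|\le(1+W)\,o(|\alpha-\alpha_0|)$$

*with a nonrandom $o$ term. Assume the same of $\hat\Omega$. Then, under any of the sets of conditions given above for* (3.4)*, that limit holds with $\psi$ replaced by $\psi-B\chi$, where $B=E(q\dot W'-\varphi\dot\Omega')$.*

Suppose that $\Omega=W=R/\pi(\alpha_0)$ and that $\chi=\mathcal I^{-1}\ell$, where $\ell$ is the Bernoulli score and $\mathcal I=E\ell^{\otimes2}$. Then $E\psi\ell'=E\{(\varphi-q)\dot\pi'/\pi\}=B$. The variance therefore falls by $A^{-1}B\mathcal I^{-1}B'A^{-1}$, which extends Theorem 3.4 of [13] to unbounded weights.

**4. Comparison of weight functions.**

4.1. *Asymptotic efficiency.* It was found numerically in [13] that Gehan weights outperform logrank weights in small subcohorts, even when the logrank weights are better for the full cohort. We study the same kind of design. Let $Z$ be bounded with nonsingular covariance $\Sigma_Z$, let $Z^*$ be a stratifying variable, and let $(Z,Z^*)$ be independent of $(e,U)$. Assume $I_f<\infty$, take $\Omega=1$, and let $\pi=\pi(Z^*)$ be bounded away from zero.

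Put $\omega(t)=1$ if $W=R/\pi$, and $\omega(t)=\Pr(\Delta=0\mid\varepsilon=t)$ if $W=\Delta+(1-\Delta)R/\pi$. With $K(t)=\int_{-\infty}^t\rho_0\,d\Lambda$,

$$\psi=(Z-EZ)\{\Delta\rho_0(\varepsilon)-K(\varepsilon)\}-(W-1)(Z-EZ)K(\varepsilon).$$

The two terms are uncorrelated, and $A=\Sigma_Z\int\rho_0(\dot\lambda/\lambda)\,dN_0$. The variance in (3.4) is therefore

$$v(\rho_0)\Sigma_Z^{-1}+s(\rho_0)\Sigma_Z^{-1}\Gamma\Sigma_Z^{-1},\qquad\Gamma=E\{(\pi^{-1}-1)(Z-EZ)^{\otimes2}\},\tag{4.1}$$

where

$$v(\rho_0)=\frac{\int\rho_0^2\,dN_0}{\{\int\rho_0(\dot\lambda/\lambda)\,dN_0\}^2},\qquad s(\rho_0)=\frac{E\{\omega(\varepsilon)K(\varepsilon)^2\}}{\{\int\rho_0(\dot\lambda/\lambda)\,dN_0\}^2}.$$

Write $K_G$ and $K_L$ for $K$ under the Gehan and logrank weights.

PROPOSITION 4.1. *Suppose that $\log\lambda$ is concave and strictly increasing on $\mathbb R$, that $\omega K_G$ is nondecreasing on $\{y>0\}$, and that $E\omega(\varepsilon)>0$. Then $s(y)<s(1)$. Hence there is $\pi_*>0$ such that the logrank variance minus the Gehan variance is positive definite whenever $\pi\le\pi_*$.*

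The hazard condition holds for the normal, logistic and extreme value laws used in [13]. The condition on $\omega$ is automatic for $W=R/\pi$. For the outcome-dependent weights it holds if $\omega$ is nondecreasing. It also holds for standard logistic errors with $U$ uniform on $[u_0,u_1]$, $u_1\le2$; see Section 6.5.

The reason for the effect is visible in (4.1). In a small subcohort the second term dominates. It penalizes weight placed on late risk sets, which contain few sampled subjects.

4.2. *An example with three regimes.* Let $\theta_0=0$. Let $Z$, $e$ and $C$ be independent, with $Z=\pm1$ equally likely and $e$, $C$ standard logistic. Then $x=\Lambda(Y)$ is exponential with rate 2 and is independent of $\Delta$. Sample all failures, and sample a censored subject with probability $\pi(x)$.

For censored subjects $\psi=-ZKR/\pi$, where $K_G=(1-e^{-2x})/2$ and $K_L=x$. Thus $E\psi^2<\infty$ if and only if $\int_0^\infty K^2e^{-2x}\pi(x)^{-1}dx<\infty$. Theorems 3.1 and 3.3 give the following.

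- If $\pi(x)=x\wedge1$, then $EW^2=\infty$, yet (3.4) holds for both weight functions.
- If $\pi(x)=(1+x)^2e^{-2x}$, the Gehan estimator satisfies (3.4), while the logrank equation has no root-$n$ consistent approximate root.
- If $\pi(x)=e^{-2kx}$ with $k>1$, the Gehan $\psi$ is symmetric and $t^{1+1/k}\Pr(|\psi|>t)$ has a positive finite limit. Hence $n^{1/(1+k)}\hat\theta_n$ has a symmetric stable limit of index $1+1/k$.

**5. Discussion.** As in [13], the true weights are i.i.d. Theorem 3.3 retains bounded covariates and is local, so it does not exclude distant roots of a nonmonotone equation. We have not studied confidence sets in the infinite variance regime. For outcome-dependent weights, Proposition 4.1 gives a sufficient condition, which we have not verified for every censoring law in the numerical study of [13].

**6. Proofs.** We work throughout with weights satisfying (3.5), so that true weights are the case $\zeta_n=0$. We may assume $\zeta_n\le1$. Probabilities are outer probabilities where necessary, and $\lesssim$ denotes inequality up to a constant. For a function $h$ of $X$, put

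$$\mu_nh=n^{1/2}(\mathbb P_n\hat\Omega\Delta h-P\Delta h),\qquad \nu_nh=n^{1/2}(\mathbb P_n\hat Wh-Ph).$$

By (3.5), uniformly in $h$,

$$\begin{aligned}|\mu_nh-\mathbb G_n\Omega\Delta h|&\le O_p(1)\,\mathbb P_n(1+\Omega)\Delta|h|,\\ |\nu_nh-\mathbb G_nWh|&\le O_p(1)\,\mathbb P_n(1+W)|h|.\end{aligned}\tag{6.1}$$

In particular, $\bar\psi_n-\mathbb P_n\psi=O_p(n^{-1/2})$.

We use the following facts from [23], Theorems 2.4.3, 2.5.2, 2.6.7 and 2.14.1. A VC-subgraph class with envelope $H$ is Glivenko–Cantelli if $EH<\infty$. If $EH^2<\infty$, it is Donsker and $E\sup|\mathbb G_nh|\lesssim(EH^2)^{1/2}$. Indicators of half-spaces in $(\varepsilon,Z)$, multiplied by constants in $[0,1]$ and by a fixed function, form such a class.

6.1. *Three lemmas.* Let $\mathcal G=\{g(\varepsilon_b):\|g\|_{\rm v}\le1,\ b\in\mathbb R^d\}$.

LEMMA 6.1. *Let $\xi=\xi(X)$ satisfy $E\Omega^2\Delta\xi^2<\infty$.*

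(a) *For some $\sigma>0$, $|\mu_n\{\xi g(\varepsilon_b)\}|\le O_p(1)(\sup|g|)^\sigma$ uniformly over $\mathcal G$.*

(b) *If $x_n\to0$, then $\mu_n\{\xi(G-\tilde G)\}=o_p(1)$ uniformly over $G,\tilde G\in\mathcal G$ with $P\Delta|G-\tilde G|\le x_n$.*

PROOF. The class $\mathcal G$ lies in a multiple of the closed symmetric convex hull of the half-space indicators. By Theorem 2.6.9 of [23], its $L_2(Q)$ entropy at radius $x$ is $\lesssim x^{-v}$ for some $v<2$, uniformly over probability measures $Q$.

Symmetrize and apply Dudley's entropy bound with $dQ\propto\Omega^2\Delta\xi^2\,d\mathbb P_n$. This gives

$$E\sup_{\sup|g|\le x}|\mathbb G_n\Omega\Delta\xi g(\varepsilon_b)|\lesssim\int_0^xu^{-v/2}du\lesssim x^{2\sigma},\qquad\sigma=\frac{2-v}4.$$

Divide by $x^\sigma$, sum over $x=2^{-j}$, $j\ge0$, and use (6.1) to obtain (a).

The entropy bound also makes $\Omega\Delta\xi\mathcal G$ Donsker and $\{(1+\Omega)\Delta|\xi||G-\tilde G|\}$ Glivenko–Cantelli. Since $|G-\tilde G|\le2$, both $E\Omega^2\Delta\xi^2(G-\tilde G)^2$ and $P\Delta|\xi||G-\tilde G|$ tend to zero uniformly over the pairs in (b). Asymptotic equicontinuity and (6.1) finish the proof. $\square$

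LEMMA 6.2. *Let $b\mapsto h_b(X)$ be Lipschitz with an integrable constant $L(X)$. Suppose that almost surely $h_b-h_0=\dot h_b+o(|b|)$, where $\dot h_b$ is positively homogeneous in $b$. Then, locally uniformly, each of $P(h_b-h_0)$, $\mathbb P_n\hat W(h_b-h_0)$ and $\mathbb P_n\hat\Omega(h_b-h_0)$ equals $P\dot h_b+o_p(|b|)$.*

PROOF. We treat $\hat W$; the other cases are the same. Replacing $\hat W$ by $W$ costs $O_p(n^{-1/2}|b|)$. The variable

$$R_n=\sup_{0<|b|\le\delta_n}|h_b-h_0-\dot h_b|/|b|$$

is at most $2L$ and tends to zero almost surely. Hence $E\mathbb P_nWR_n=ER_n\to0$. Finally, $\dot h_b$ is $L$-Lipschitz in $b$, so the law of large numbers for $W\dot h_b$ is uniform on the unit sphere. $\square$

The next lemma uses the local perturbations familiar from information bounds; compare [22].

LEMMA 6.3. *Let $O_1,O_2,\ldots$ be i.i.d. with law $P$, let $k$ be a real integrable kernel, and put $T_n=n^{-2}\sum_{i\ne j}k(O_i,O_j)$. If $\bar k(o)=Ek(o,O_1)+Ek(O_1,o)$ is not square integrable, then $n^{1/2}|T_n|\to\infty$ in probability.*

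PROOF. Let $g\ne0$ be bounded with $Pg=0$, and put $\bar g=\sup|g|$. Independently replace each $O_i$, with probability $\bar gn^{-1/2}$, by a draw from $(1+g/\bar g)P$. The new observations are i.i.d. with law $(1+n^{-1/2}g)P$. By the chi-square bound, the laws of the two samples are within total variation distance $\{\exp(Pg^2)-1\}^{1/2}$.

Let $\tilde T_n$ be the new statistic. The number of replacements is $\bar gn^{1/2}\{1+o_p(1)\}$. Pairs with both members replaced contribute $O_p(n^{-1})$ to $\tilde T_n-T_n$. The law of large numbers for integrable two-sample U-statistics applies to the pairs with one member replaced, and gives

$$n^{1/2}(\tilde T_n-T_n)\to_pP(g\bar k).$$

Fix $M>0$ and a positive integer $J$. Since $\bar k\notin L_2(P)$, for each $j\le J$ we can choose $g$ with $P(g\bar k)=3jM$ and with total variation bound at most $1/J$. Thus

$$\Pr(n^{1/2}|T_n|\le M)\le\Pr(|n^{1/2}T_n+3jM|<3M/2)+1/J+o(1).$$

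The events on the right are disjoint. Averaging over $j$ bounds the upper limit of the left side by $2/J$, and $J$ is arbitrary. $\square$

6.2. *Proofs of Theorem 3.1 and Corollary 3.2.* Put

$$k_b(X_1,X_2)=\Delta_1(Z_1-Z_2)1(\varepsilon_{b,2}\ge\varepsilon_{b,1}).$$

Let $k_{1b}(x)=Ek_b(x,X_2)$ and $k_{2b}(x)=Ek_b(X_1,x)$. Then $k_{10}=\varphi$ and $k_{20}=-q$. Regarding $\mathbb P_n\hat\Omega$ and $\mathbb P_n\hat W$ as measures, we have

$$\Psi_n(b)=\mathbb P_n\hat Wk_{2b}+(\mathbb P_n\hat\Omega-P)k_{1b}+(\mathbb P_n\hat\Omega-P)\otimes(\mathbb P_n\hat W-P)k_b.\tag{6.2}$$

*The first term.* With $u=b'(Z_1-Z_2)$,

$$k_{2b}(X_2)=E[(Z_1-Z_2)F\{U_1\wedge(\varepsilon_2+u)\}\mid X_2].$$

By (G) and dominated convergence, Lemma 6.2 applies with

$$\dot k_{2b}(X_2)=E\big[(Z_1-Z_2)f(\varepsilon_2)\{u1(\varepsilon_2<U_1)+(u\wedge0)1(\varepsilon_2=U_1)\}\mid X_2\big].$$

Up to a null set, $\{\varepsilon_2=U_1\}=\{U_1=U_2<e_2\}$. The expectation of the second part is therefore

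$$E\{(Z_1-Z_2)(u\wedge0)f(U_1)S(U_1)1(U_1=U_2)\}.$$

Exchanging the two subjects replaces $u\wedge0$ by $u\vee0$ in this expression. Averaging the two forms replaces it by $u/2$. Hence $P\dot k_{2b}=Ab$, and the first term of (6.2) is $-\mathbb P_n\hat Wq+Ab+o_p(|b|)$.

*The other terms under* (W1). Their sum is

$$n^{-1/2}\mu_n\{ZD_n(\varepsilon_b,b)-D_n^{(1)}(\varepsilon_b,b)\}.$$

The functions $D_n(\cdot,b)$ and $D_n^{(1)}(\cdot,b)$ have variation $O_p(1)$. By the Glivenko–Cantelli property, which needs only $EW(1+|Z|)<\infty$, they are uniformly within $o_p(1)$ of $y(\cdot,b)$ and $y^{(1)}(\cdot,b)$. Also

$$E\big\{\Delta_1(1+|Z_2|)1(|\varepsilon_1-\varepsilon_2|\le\delta_n|Z_1-Z_2|)\big\}\to0,$$

because $F$ is continuous. Thus $P\Delta|D_n(\varepsilon_b,b)-y(\varepsilon)|=o_p(1)$ locally uniformly, and similarly for $D_n^{(1)}$. By Lemma 6.1(b) and $P\varphi=0$, the sum is $\mathbb P_n\hat\Omega\varphi+o_p(n^{-1/2})$.

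*The other terms under* (W2). Let $\bar H(t\mid z)=\Pr(\varepsilon\ge t\mid Z=z)$. Then

$$k_{1b}(X_1)=\Delta_1E\{(Z_1-Z_2)\bar H(\varepsilon_1-u\mid Z_2)\mid X_1\}.$$

The function $\bar H$ is uniformly Lipschitz in $t$. Since $N_0$ is absolutely continuous, Fubini's theorem shows that $\bar H(\cdot\mid Z_2)$ is almost surely differentiable at $\varepsilon_1$ on $\{\Delta_1=1\}$. Lemma 6.2 now shows that the second term of (6.2) is $\mathbb P_n\hat\Omega\varphi+o_p(|b|)$.

In the third term, replacing estimated weights by true weights costs $O_p(n^{-1/2})o_p(1)$, by (3.5) and the Glivenko–Cantelli property. What remains is $(\mathbb P_n-P)\otimes(\mathbb P_n-P)$ applied to $\Omega_1W_2k_b$. Coordinatewise, these kernels form a VC-subgraph class with envelope $V_1V_2$.

Put $M=n^{1/p}$ and $H=V1(V\le M)$. Condition (W2) gives

$$n\Pr(V>M)\to0,\qquad EV1(V>M)=o(a_n^{1/2}),\qquad n^{-1}EH^2=o(a_n).$$

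Split each factor $\mathbb P_n-P$ into its restrictions to $\{V\le M\}$ and $\{V>M\}$. With probability tending to one, the latter is the restriction of $-P$.

For the product of the two truncated factors we use the maximal inequality for degenerate U-processes ([16], Theorem 6). For a VC-subgraph class with envelope $H_1H_2$, it bounds the expected supremum by a constant times $n^{-1}EH^2$. The diagonal terms obey the same bound directly. The two mixed products are at most

$$O_p\{(n^{-1}EH^2)^{1/2}\}\,EV1(V>M),$$

by the maximal inequality for half-spaces. The last product is at most $\{EV1(V>M)\}^2$. All four are $o_p(a_n)$ uniformly in $b$, which proves (i).

*Part* (ii). The matrix $A$ is positive definite. Let $b^*=-A^{-1}\bar\psi_n=o_p(1)$. Fix $\delta>0$ and put $s_n=\delta(a_n+|b^*|)$. By (i), uniformly over unit vectors $u$,

$$u'\Psi_n(b^*+s_nu)=s_nu'Au+o_p(s_n).$$

With probability tending to one, this exceeds a fixed positive multiple of $s_n$. By convexity, the same lower bound holds for $u'v$ whenever $v$ is a subgradient at $b^*+tu$ with $t>s_n$. Hence $\Phi_n$ attains its minimum. Since $a_n\ge n^{-1/2}$, every Gehan estimator satisfies $|\hat\theta_n-\theta_0-b^*|\le s_n$ with probability tending to one. This is (3.3).

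*Part* (iii). Apply Lemma 6.3 to a suitable coordinate of $\Omega_1W_2k_0$, for which $\bar k=\psi$. Estimated weights change $\Psi_n(0)$ by $O_p(n^{-1/2})$, so $n^{1/2}|\Psi_n(0)|\to_p\infty$. Every subgradient of $\Phi_n$ on $\{|b|\le h\}$ differs from $\Psi_n(0)$ by at most

$$\frac4{n^2}\sum_{i\ne j}(1+\Omega_i)(1+W_j)\Delta_i|Z_i-Z_j|\,1(|\varepsilon_i-\varepsilon_j|\le h|Z_i-Z_j|).$$

By (G), this has expectation $O(h)$. Taking $h=Mn^{-1/2}$ for arbitrary fixed $M$ proves (iii). $\square$

Cases (a) and (b) of Corollary 3.2, and necessity in case (c), are immediate. In case (c), $\psi=W(\varphi-q)$. If $E|\psi|^2<\infty$, then

$$t\Pr(W>t)\le EW1(W>t)\le\Pr(|\varphi-q|\le x)+\frac{E|\psi|^21(W>t)}{tx^2}.$$

Take $x=\delta t^{-1/3}$, let $t\to\infty$ and then let $\delta\to0$. This gives $t^{4/3}\Pr(W>t)\to0$, so case (b) applies. $\square$

6.3. *Proof of Theorem 3.3.* Rescale so that $|Z|\le1$, and put $r=n^{-1/2}+|b|$. We may assume $\delta_n\ge n^{-1/4}$. Three elementary facts will be used repeatedly.

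First, the Cauchy–Schwarz inequality gives

$$f\le\{I_f(F\wedge S)\}^{1/2}.\tag{6.3}$$

Hence $F^{1/2}$ and $S^{1/2}$ are Lipschitz, and $S\dot\lambda=\dot f+f^2/S$ is integrable.

Second, put $\lambda(t,b)=E\{\lambda(t+b'Z)\mid\varepsilon_b\ge t\}$. By (6.3) and Jensen's inequality, the density of $N_b$ satisfies

$$E\{f(t+b'Z)1(U\ge t+b'Z)\}=\lambda(t,b)y(t,b)\le\{I_fy(t,b)\}^{1/2}.\tag{6.4}$$

Third, let $Q$ be a finite measure and let $E_-\subset E_1,E_2\subset E_+$ be events. Then

$$|Q(Z\mid E_1)-Q(Z\mid E_2)|\le2\{1-Q(E_-)/Q(E_+)\},\tag{6.5}$$

because both conditional laws dominate $Q(\cdot\cap E_-)/Q(E_+)$.

Let $L_n(s,b)$, $\varphi_s$, $q_s$ and $A_s$ denote $\Psi_n(b)$, $\varphi$, $q$ and $A$ for the weight function $1(t\le s)$. Steps 1–5 prove that

$$L_n(s,b)=\mathbb P_n(\hat\Omega\varphi_s-\hat Wq_s)+A_sb+o_p(r).\tag{6.6}$$

This and all bounds below are uniform over $s\le\infty$ and $|b|\le\delta_n$. Write $L_n=\mathbb P_n\hat\Omega\varphi_{s,b}-T_n(s,b)$, where

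$$\varphi_{s,b}=\Delta1(\varepsilon_b\le s)\{Z-\eta(\varepsilon_b,b)\},\qquad T_n(s,b)=\mathbb P_n\hat\Omega\Delta1(\varepsilon_b\le s)(\hat\eta-\eta)(\varepsilon_b,b).$$

*Step 1: $P\varphi_{s,b}=A_sb+o(|b|)$.* We have

$$P\varphi_{s,b}=\int_{-\infty}^sE[\{Z-\eta(t,b)\}1(U\ge t+b'Z)f(t+b'Z)]\,dt.$$

The set $\{t:S(t)<|b|^{3/2}\}$ has $N_b$-measure $O(|b|^{3/2})$, since $S^{1/2}$ is Lipschitz. On its complement we subtract $\lambda(t)S(t+b'Z)$ from $f(t+b'Z)$. By the definition of $\eta$, this does not change the expectation. For $|u|\le|b|$,

$$f(t+u)-\lambda(t)S(t+u)=\int_0^u\frac{S(t+u)}{S(t+v)}(S\dot\lambda)(t+v)\,dv,$$

and the ratio is $1+O(|b|^{1/4})$ uniformly on that complement. Continuity of translation in $L_1$ gives

$$P\varphi_{s,b}=\int_{-\infty}^s(S\dot\lambda)(t)\,E[\{Z-\eta(t,b)\}Z'1(U\ge t+b'Z)]\,dt\;b+o(|b|).$$

If $S(t)>0$ and $t$ is not an atom of $U$, the expectation tends to $\Sigma(t)/S(t)$. Dominated convergence completes this step.

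*Step 2: $\mu_n(\varphi_{s,b}-\varphi_s)=o_p(n^{1/2}r)$.* Lemma 6.1(b) handles the part $\{Z-\eta(\varepsilon)\}\{1(\varepsilon_b\le s)-1(\varepsilon\le s)\}$. For the remaining part we use the covering argument of Huber [6]. Put

$$g_b=\Delta\{\eta(\varepsilon_b,b)-\eta(\varepsilon)\},\qquad H(b_0,h)=\sup_{|b-b_0|\le h}|g_b-g_{b_0}|\le2.$$

By (6.5) and (6.4),

$$\begin{aligned}EH(b_0,h)&\le2\int\Big\{1-\frac{y(t+2h,b_0)}{y(t-2h,b_0)}\Big\}dN_{b_0}(t)\\&\le4I_f^{1/2}\int\{y(t-2h,b_0)^{1/2}-y(t+2h,b_0)^{1/2}\}\,dt=16I_f^{1/2}h.\end{aligned}$$

Thus $\tau(h)=\{E\Omega^2H(0,h)^2\}^{1/2}\to0$ as $h\to0$. The error in (6.1) is $O_p(1)\mathbb P_n(1+\Omega)H(0,\delta_n)=o_p(1)$.

Fix $\delta\in(0,1)$. Cover $\{|b|\le h\}$ by at most $(3/\delta)^d$ balls of radius $\delta h$, with centers $b_l$ in that set. On the $l$th ball,

$$|\mathbb G_n\Omega g_b1(\varepsilon_b\le s)|\le|\mathbb G_n\Omega g_{b_l}1(\varepsilon_b\le s)|+|\mathbb G_n\Omega H(b_l,\delta h)|+2n^{1/2}EH(b_l,\delta h).$$

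The supremum over $s$ and $|b|\le h$ is therefore $\lesssim\Xi_h+\delta n^{1/2}h$, where $E\Xi_h\lesssim\delta^{-d}\tau(2h)$ by the maximal inequality for half-spaces.

Use the radii $h_j=2^jn^{-1/2}\le2\delta_n$, $j\ge0$. The smallest $h_j\ge|b|$ is at most $2r$. After division by $n^{1/2}r$, the bound is $\lesssim\delta+\sum_j2^{-j}\Xi_{h_j}=\delta+o_p(1)$. Since $\delta$ is arbitrary, the claim follows.

As $P\varphi_s=0$, it remains to show that $T_n(s,b)=\mathbb P_n\hat Wq_s+o_p(r)$.

*Step 3: the risk sets.* Put $w(t,b)=F(t-|b|)$ and $m=w\wedge y$. Let $\xi$ range over the monomials of degree at most two in the coordinates of $Z$, and set

$$B_n(x)=\sup\big\{w(t,b)\,|\nu_n\{\xi1(\varepsilon_b\ge t)\}|:m(t,b)\le x\big\}.$$

The functions $w(t,b)W\xi1(\varepsilon_b\ge t)$ have envelope $WF(\varepsilon)$, so they form a Donsker class by (L). Their $L_2$ norms tend to zero uniformly as $m\to0$. Indeed, if $w\le x$ they are bounded by $W\{x\wedge F(\varepsilon)\}$, and if $y\le x$ they vanish off an event of probability at most $x$. The error from (6.1), multiplied by $w$, is at most $O_p(1)\{2wy+o_p(1)\}$. Hence $B_n(1)=O_p(1)$ and $B_n(n^{-1/4})=o_p(1)$.

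Choose $t_0$ with $F(t_0)y(t_0)>0$. Considering $t\le t_0-|b|$ and $t>t_0-|b|$ shows that $w\vee y\ge c_0>0$ for all $t$ and all small $b$. Thus $wy\ge c_0m$.

Fix $c\in(0,1)$ until the end of Step 5, and put $\kappa=cn^{-1/2}$. Let $J_b$ be the interval $\{t:m(t,b)\ge\kappa\}$. Treating $x\le n^{-1/4}$ and $x>n^{-1/4}$ separately gives $B_n(x)\le o_p(1)(n^{1/2}x)^{1/4}$, uniformly in $x\ge\kappa$. Define

$$M_n(t,b)=D_n^{(1)}-\eta D_n=n^{-1/2}\nu_n[\{Z-\eta(t,b)\}1(\varepsilon_b\ge t)].$$

Since $\hat\eta-\eta=M_n/D_n$ when $D_n>0$, we obtain

$$|D_n/y-1|+|M_n|/y+|\hat\eta-\eta|\le\beta_n(n^{1/2}m)^{-3/4}\quad\text{on }J_b,\qquad\beta_n=o_p(1).\tag{6.7}$$

Next, $\Pr\{y(\varepsilon_b,b)\le x\}\le x$. If $\Delta=1$ and $w(\varepsilon_b,b)\le x$, then $F(e-2|b|)\le x$, and so $F(e)\le2x+2I_f|b|^2$. Therefore

$$N_b\{m\le x\}\le3x+2I_f|b|^2.\tag{6.8}$$

Summing over the sets $\{2^j\kappa\le m<2^{j+1}\kappa\}$ yields

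$$\begin{aligned}\int_{J_b}(n^{1/2}m)^{-3/2}dN_b&=O(n^{-1/2}+|b|^2),\\ \int_{J_b}(n^{1/2}m)^{-3/4}dN_b&=O(n^{-3/8}+|b|^2).\end{aligned}\tag{6.9}$$

*Step 4: linearization of $T_n$.* By (6.8) and Lemma 6.1(b), subjects with $\varepsilon_b\notin J_b$ contribute at most $6\kappa+o_p(r)$ to $|T_n|$.

Divide $J_b$ into the interval where $y\ge c_0$ and the intervals where $y<c_0$ and $2^j\kappa\le y<2^{j+1}\kappa$, $j\ge0$. On the latter intervals $m=y$. On each interval $y$ varies by a bounded factor, and by (6.7) so does $D_n$, with probability tending to one. By (6.5), the variation of $\hat\eta-\eta$ on each interval is bounded by a fixed constant. Lemma 6.1(a) and (6.7) now give

$$\big|\mu_n\{(\hat\eta-\eta)(\varepsilon_b,b)1(\varepsilon_b\in J_b,\ \varepsilon_b\le s)\}\big|\le O_p(1)\,\beta_n^\sigma\sum_{j\ge0}(c2^j)^{-3\sigma/4}=o_p(1).$$

We may thus integrate against $N_b$. Further,

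$$\hat\eta-\eta-M_n/y=(\hat\eta-\eta)(1-D_n/y),$$

whose absolute integral over $J_b$ is $o_p(r)$ by (6.7) and (6.9). Hence

$$|T_n(s,b)-Q_n(s,b)|\le6\kappa+o_p(r),\qquad Q_n(s,b)=\int_{J_b\cap(-\infty,s]}M_n(t,b)\lambda(t,b)\,dt.\tag{6.10}$$

*Step 5: removal of $b$ and of the cutoff.* We show that $Q_n(s,b)-Q_n(s,0)=o_p(r)$. Put $h=n^{-3/8}$. If $|b|>h$, both terms are $o_p(|b|)$ by (6.7) and (6.9).

Suppose $|b|\le h$. Then $J^-\subset J_b\subset J^+$, where

$$J^-=\{t:F(t-h)\wedge y(t+h)\ge\kappa\},\qquad J^+=\{t:F(t)\wedge y(t-h)\ge\kappa\}.$$

The set $J^+\setminus J^-$ has length at most $3h$. Note that $h\kappa^{-1/2}=O(n^{-1/8})$. For large $n$, the $h$-neighborhood of $J^+$ therefore lies in $J^*=\{F\wedge S\ge\kappa/2\}$, and $F$ changes by a factor of at most 2 over a distance $h$ there. From (6.3) and the Cauchy–Schwarz inequality,

$$\sup_{J^*}\frac\lambda F\lesssim\kappa^{-1/2},\qquad\int_{J^*}\frac{|\dot\lambda|}F\le\Big(I_f\int_{J^*}\frac f{F^2S^2}\Big)^{1/2}+\int_{J^*}\frac{f^2}{FS^2}\lesssim\kappa^{-1/2}.\tag{6.11}$$

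Step 3 gives

$$|\nu_n\{\xi1(\varepsilon_b\ge t)\}|\le2B_n(1)/F(t),\qquad t\in J^+,\ |b|\le h.\tag{6.12}$$

We make four successive replacements in

$$n^{1/2}Q_n(s,b)=\int_{J_b\cap(-\infty,s]}\nu_n[\{Z-\eta(t,b)\}1(\varepsilon_b\ge t)]\,\lambda(t,b)\,dt,$$

and bound the cost of each by (6.11) and (6.12).

(a) Replace $\lambda(t,b)$ by $\lambda(t)$. Their difference is at most $\int_{t-h}^{t+h}|\dot\lambda|$, so the cost is $O_p(h\kappa^{-1/2})$.

(b) Replace $J_b$ by $J^-$. The cost is again $O_p(h\kappa^{-1/2})$.

(c) Replace $\eta(t,b)$ by $\eta(t)$. By (6.5), their difference is at most $2\log\{y(t-h)/y(t+h)\}$, whose integral over $J^-$ is at most $4h\log(1/\kappa)$. The cost is $O_p(h\kappa^{-1/2}\log n)$.

(d) Replace $1(\varepsilon_b\ge t)$ by $1(\varepsilon\ge t)$. Let $g$ be $\lambda$ or a coordinate of $\lambda\eta$, set to zero outside $J^-\cap(-\infty,s]$ and taken right-continuous. Then

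$$\int g(t)\{1(\varepsilon_b\ge t)-1(\varepsilon\ge t)\}\,dt=-b'Z\int_0^1\!\!\int1(\varepsilon_{vb}\ge t)\,dg(t)\,dv.$$

By (6.5), the variation of $\eta$ on $J^-$ is at most $2\log(1/\kappa)$. Thus $\int|dg|/F=O(\kappa^{-1/2}\log n)$, and the cost is $O_p(h\kappa^{-1/2}\log n)$.

The total cost is $o_p(1)$, and the final expression does not involve $b$. This proves the claim.

Finally,

$$|Q_n(s,0)-\mathbb P_n\hat Wq_s|\le4\,\mathbb P_n(1+W)\int_{J_0^c}1(\varepsilon\ge t)\,d\Lambda(t).$$

The right side has expectation $8N_0(J_0^c)\le24\kappa$. Combine this with (6.10), let $n\to\infty$ and then let $c\to0$. This proves (6.6).

*Step 6: general weight functions.* For a finite signed measure $\mu$,

$$\Big|\int g\,d\mu\Big|\lesssim\|g\|_{\rm v}\sup_s|\mu(-\infty,s]|.$$

We may therefore integrate $\hat\rho(\cdot,b)$ against (6.6). It remains to replace $\hat\rho$ by $\rho_0$ on the right. Put $g=\hat\rho(\cdot,b)-\rho_0$. The finite measure $dA_s$ is absolutely continuous with respect to $N_0$, so $\int g\,dA_s=o_p(1)$ by (R).

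Under (R1), let $t_1=\infty$. Under (R2), fix $t_1$ with $0<S(t_1)<1/2$. In both cases $W\Lambda(\varepsilon\wedge t_1)$ is square integrable. Define

$$H_n(s)=n^{1/2}\mathbb P_n(\hat\Omega\varphi_s-\hat Wq_{s\wedge t_1}).$$

Each coordinate of $\Omega\varphi_s-Wq_{s\wedge t_1}$ is a difference of functions that are monotone in $s$ and have a square integrable envelope. The class is thus Donsker. Increments over $(s,s']$ have $L_1$ norm at most $4N_0(s,s']$, and the envelope makes their $L_2$ norms uniformly small when $N_0(s,s']$ is small. With (6.1), we conclude that $\sup|H_n|=O_p(1)$ and that $H_n$ is asymptotically equicontinuous for this distance.

Partition the line into $k$ intervals of equal $N_0$-mass. Let $H_n^k$ interpolate $H_n$ on each, linearly in $N_0(-\infty,s]$. Then

$$\Big|\int g\,dH_n\Big|\lesssim\|g\|_{\rm v}\sup|H_n-H_n^k|+k\sup|H_n|\int|g|\,dN_0.$$

Letting $n\to\infty$ and then $k\to\infty$ shows that the left side is $o_p(1)$. This proves (i) under (R1).

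Under (R2), we must also bound $\int_{t_1}^\infty|g(t)||M_n(t,0)|\,d\Lambda(t)$. We may take $\gamma\le1$. For $t\ge t_1$, Step 3 and (6.3) give

$$M_n(t,0)=O_p(n^{-1/2}),\qquad D_n(t,b)\le O_p(1)\{S(t)+r\},$$

with bounds that do not depend on $t_1$. Choose $t_2$ with $S(t_2)=1/n$. The integral over $(t_1,t_2]$ is at most

$$O_p(n^{-1/2})\{S(t_1)^\gamma+r^\gamma\log n\}\le O_p(r)\{S(t_1)^\gamma+n^{-\gamma/2}\log n\}.$$

The integral beyond $t_2$ is at most $O_p(1)\,\mathbb P_n(1+W)\{\Lambda(\varepsilon)-\Lambda(t_2)\}^+=O_p(n^{-1})$. Since $S(t_1)$ can be taken arbitrarily small, (i) follows.

Part (ii) follows by inserting the root in (3.2). For (iii), Lemma 6.3, with a kernel depending only on its first argument, gives $n^{1/2}|\bar\psi_n|\to_p\infty$. By (i), the infimum of $n^{1/2}|\Psi_n(b)|$ over $|b|\le Mn^{-1/2}$ then diverges in probability for every $M$. $\square$

6.4. *Proof of Theorem 3.4.* Part (i) has been proved above. The assumptions of (ii) imply (3.5). By the law of large numbers,

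$$\bar\psi_n=\mathbb P_n\psi-B(\hat\alpha_n-\alpha_0)+o_p(n^{-1/2})=\mathbb P_n(\psi-B\chi)+o_p(n^{-1/2}).$$

Now apply (3.3) and the central limit theorem. $\square$

6.5. *Proof of Proposition 4.1.* Let $\bar K=K/EK(\varepsilon)$. Since $EK(\varepsilon)=\int\rho_0\,dN_0$,

$$s(\rho_0)=E\{\omega(\varepsilon)\bar K(\varepsilon)^2\}\Big\{\frac{\int\rho_0(\dot\lambda/\lambda)\,dN_0}{\int\rho_0\,dN_0}\Big\}^{-2}.$$

Both $y$ and $\dot\lambda/\lambda$ are nonincreasing. By Chebyshev's association inequality, the ratio in braces is at least as large for $\rho_0=y$ as for $\rho_0=1$, and it is positive.

It remains to compare the first factors. The ratio $K_G/K_L$ is a running average of $y$, so it is continuous and strictly decreasing on $\{y>0\}$. As $\bar K_G(\varepsilon)-\bar K_L(\varepsilon)$ has mean zero, $\bar K_G-\bar K_L$ changes sign once, from positive to negative, at a point $t^*$ with $\Pr(\varepsilon>t^*)>0$. The function

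$$h=\omega(\bar K_G+\bar K_L)=\omega\bar K_G(1+\bar K_L/\bar K_G)$$

is nondecreasing, and is strictly increasing on the upper interval where $\omega>0$. Hence

$$E\{\omega(\bar K_G^2-\bar K_L^2)\}(\varepsilon)=E\big[(\bar K_G-\bar K_L)(\varepsilon)\{h(\varepsilon)-h(t^*)\}\big]<0.$$

This gives $s(y)<s(1)$. If $\pi\le\pi_*$, then $\Gamma-(\pi_*^{-1}-1)\Sigma_Z$ is nonnegative definite, and the last assertion follows from (4.1). $\square$

We finally check the uniform censoring case mentioned in Section 4.1. There $\omega=0$ below $u_0$, and $\omega=1/(1+x)$ on $(u_0,u_1)$, where $x(t)=(u_1-t)\lambda(t)$. The function $j(t)=\lambda(t)\Pr(U\ge t)$ is log-concave, so

$$\frac{\dot x}{x}=\frac{d}{dt}\log j\le\frac{j}{\int_{-\infty}^tj}\le\frac j{K_G},\qquad\text{while}\qquad\frac{\dot K_G}{K_G}=\frac{Sj}{K_G}.$$

Thus $\omega K_G$ is nondecreasing provided that $x/(1+x)\le S$, that is, $xF\le S$, wherever $\dot x>0$. For logistic errors and $u_1\le2$, the inequality $\dot x>0$ forces $t<0$. There $xF/S\le(2-t)e^t/2\le1$, as required.

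## REFERENCES

[1] Chiou, S. H., Kang, S. and Yan, J. (2015). Rank-based estimating equations with general weight for accelerated failure time models: an induced smoothing approach. *Stat. Med.* **34** 1495–1510.

[2] Chiou, S. H., Kang, S. and Yan, J. (2015). Semiparametric accelerated failure time modeling for clustered failure times from stratified sampling. *J. Amer. Statist. Assoc.* **110** 621–629.

[3] Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. *Ann. Statist.* **22** 732–746.

[4] Han, Q. (2022). Multiplier U-processes: sharp bounds and applications. *Bernoulli* **28** 87–124.

[5] Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. *Ann. Statist.* **49** 459–485.

[6] Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 221–233.

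[7] Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. *Biometrika* **90** 341–353.

[8] Kang, S., Lu, W. and Liu, M. (2017). Efficient estimation for accelerated failure time model under case-cohort and nested case-control sampling. *Biometrics* **73** 114–123.

[9] Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78** 2021–2042.

[10] Kong, L. and Cai, J. (2009). Case-cohort analysis with accelerated failure time model. *Biometrics* **65** 135–142.

[11] Koroljuk, V. S. and Borovskich, Yu. V. (1994). *Theory of U-Statistics.* Kluwer, Dordrecht. (The exponent 4/3 in Condition (W2) is the classical one in the central limit theorem for a single U-statistic.)

[12] Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* **115** 1851–1860.

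[13] Nan, B., Kalbfleisch, J. D. and Yu, M. (2009). Asymptotic theory for the semiparametric accelerated failure time model with missing data. *Ann. Statist.* **37** 2351–2376.

[14] Nan, B. and Wellner, J. A. (2013). A general semiparametric Z-estimation approach for case-cohort studies. *Statist. Sinica* **23** 1155–1180.

[15] Nan, B., Yu, M. and Kalbfleisch, J. D. (2006). Censored linear regression for case-cohort studies. *Biometrika* **93** 747–762.

[16] Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* **15** 780–799.

[17] Pasquazzi, L. (2019). Weak convergence theory for Poisson sampling designs. arXiv:1902.09169.

[18] Ritov, Y. (1990). Estimation in a linear regression model with censored data. *Ann. Statist.* **18** 303–328.

[19] Saegusa, T. and Wellner, J. A. (2013). Weighted likelihood estimation under two-phase sampling. *Ann. Statist.* **41** 269–295.

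[20] Steingrimsson, J. A. and Strawderman, R. L. (2017). Estimation in the semiparametric accelerated failure time model with missing covariates: improving efficiency through augmentation. *J. Amer. Statist. Assoc.* **112** 1221–1235.

[21] Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. *Ann. Statist.* **18** 354–372.

[22] van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19** 178–204.

[23] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[24] Ying, Z. (1993). A large sample study of rank estimation for censored regression data. *Ann. Statist.* **21** 76–99.
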